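\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ex}[theorem]{Example}
\allowdisplaybreaks

\newcommand{\vol}{\mathcal{V}}
\newcommand{\mass}{\mathcal{M}}
\newcommand{\form}{\mathcal{A}}
\newcommand{\hb}{\bar{h}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fro}{\mathrm{Fr}}

\begin{document}

\title{Weak Bipartite Communities and the Eigenvalue $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bipartite community is a pair of disjoint vertex sets, and its strength is the fraction of its volume that lies on edges between the two sets.
Liu, and then Yancey and Yancey, showed that $k$ normalized Laplacian eigenvalues very close to $2$ force $k$ disjoint strong communities.
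We ask how far from $2$ the eigenvalues may be if weak communities are accepted.

Suppose that a loopless weighted graph has $k$ eigenvalues at least $\lambda$, where $1<\lambda<2$ is fixed.
We show that $3/2$ is a threshold.
Above it there are always $k$ disjoint communities of strength $\Omega(1/k)$.
At or below it, exactly $\lceil k/2\rceil$ communities of positive strength can be guaranteed.
When $\lambda\le 3/2$ or $\lambda\ge 1.85$, we determine the best guarantee for $r$ communities, for every $r\le k$, up to a factor depending only on $\lambda$.
For the other values of $\lambda$ we do so for all but the last $o(k)$ values of $r$.
Bipartite graphs always have $k$ communities, but for $\lambda\le 3/2$ we prove that asking for all $k$ of them, instead of $0.99k$, costs a power of $k$ in the worst case.
\end{abstract}

\section{Introduction}

Spectral community detection trades eigenvalues of a graph for vertex sets that keep many of their edges.
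When the eigenvalues are extreme, each one pays for one community.
This paper studies the rate of exchange when they are not.

Let $G=(V,E)$ be an undirected graph on $n$ vertices with positive edge weights $w_{uv}$, no loops, and no isolated vertices.
Let $w(T)$ be the total weight of the edges inside $T$, and let $w(S,T)=\sum_{u\in S,v\in T}w_{uv}$.
The degree of $v$ is $d(v)=w(v,V)$, and the volume of $T$ is $\vol(T)=\sum_{v\in T}d(v)$.
If $A$ and $D$ are the adjacency and degree matrices, then the normalized Laplacian $L=I-D^{-1/2}AD^{-1/2}$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2$.

A classical community is a set with small conductance $\phi(T)=1-2w(T)/\vol(T)$.
Lee, Oveis Gharan, and Trevisan \cite{LOT} and Louis, Raghavendra, Tetali, and Vempala \cite{LRTV} found $\Omega(k)$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$.
For exactly $k$ sets, the bound in \cite{LOT} loses a polynomial in $k$.
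That loss has now been removed by Li, who reports that Lau obtained the same bound independently.

\begin{theorem}[\cite{Li}]\label{li}
There are $k$ disjoint nonempty sets, each with conductance $O(\sqrt{\lambda_k\log(k+1)})$.
\end{theorem}

A \emph{bipartite community} is a pair of disjoint sets $S,S'$, not both empty.
We call $2w(S,S')/\vol(S\cup S')$ its \emph{strength}.
The bipartite conductance $\tilde\phi(S,S')$ of Yancey and Yancey \cite{YY} is one minus the strength.
Following Liu \cite{Liu}, let
$$\hb_G(r)=\max\ \min_{1\le i\le r}\bigl(1-\tilde\phi(S_i,S_i')\bigr),$$
where the maximum is over all families of $r$ vertex-disjoint bipartite communities.
Trevisan \cite{T} and Bauer and Jost \cite{BJ} related $\hb_G(1)$ to $\lambda_n$.
Liu proved that $1-\hb_G(k)=O(k^3\sqrt{2-\lambda_{n+1-k}})$, and this was improved as follows.

\begin{theorem}[\cite{YY}]\label{yy}
\mbox{}\\
(A) For $1\le r\le k$ we have $1-\hb_G(r)=O\bigl(\frac{k^2}{k+1-r}\sqrt{2-\lambda_{n+1-k}}\bigr)$.\\
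(B) For $1\le r\le k/4$ we have $1-\hb_G(r)=O\bigl(\sqrt{(2-\lambda_{n+1-k})\log k}\bigr)$.
\end{theorem}

Suppose we know only that $\lambda_{n+1-k}\ge\lambda$ for a fixed $\lambda<2$.
For large $k$, these bounds do not promise $\Omega(k)$ communities of even positive strength, and neither would a bound shaped like Theorem \ref{li}.
Eigenvalues far from $2$ are common in practice.
In three of the four networks tested in \cite{YY}, every eigenvalue used for clustering is below $1.8$.
One of them, the MARVEL graph, has the eigenvalue $3/2$ nine times because of pendant triangles.
We will show that the triangle marks the exact limit of Theorem \ref{yy}.A: a nontrivial bound for $k$ communities exists if and only if $\lambda>3/2$.

For $x\ge1$, let
$$g_\lambda(x)=x^{-(2-\lambda)/\lambda}\,(1+\ln x)^{-(\lambda-1)/\lambda}.$$

\begin{theorem}\label{main}
Fix $1<\lambda<2$.
There is a $c>0$, depending only on $\lambda$, such that the following hold whenever $\lambda_{n+1-k}\ge\lambda$ and $1\le r\le k$.\\
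(A) If $\lambda>3/2$ or $G$ is bipartite, then $\hb_G(r)\ge c\min\left\{g_\lambda(r),\frac{k+1-r}{k}\right\}$.
In particular, $\hb_G(k)\ge c/k$.\\
(B) If $r\le\lceil k/2\rceil$, then $\hb_G(r)\ge c\,g_\lambda(r)$.\\
(C) If $\lambda\ge1.85$, then $\hb_G(r)\ge c\,g_\lambda(r)$.
\end{theorem}

Let $\beta_\lambda(r,k)$ be the infimum of $\hb_G(r)$ over all graphs with $\lambda_{n+1-k}\ge\lambda$, and let $\beta^{\mathrm{bip}}_\lambda(r,k)$ be the infimum over the bipartite ones.
These are the strongest conclusions that can be drawn from the hypothesis.

\begin{cor}\label{summary}
Let $1\le r\le k$, and let $\asymp$ hide factors that depend only on $\lambda$.\\
(A) If $1<\lambda\le3/2$, then $\beta_\lambda(r,k)\asymp g_\lambda(r)$ for $r\le\lceil k/2\rceil$, and $\beta_\lambda(r,k)=0$ for larger $r$.
For the same $\lambda$ and all $r$,
$$\beta^{\mathrm{bip}}_\lambda(r,k)\asymp\min\left\{g_\lambda(r),\frac{k+1-r}{k}\right\}.$$
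(B) If $3/2<\lambda<1.85$, then $\beta_\lambda(r,k)>0$ for all $r$, and $\beta_\lambda(r,k)\asymp g_\lambda(r)$ whenever $k+1-r\ge k\,g_\lambda(k)$.\\
(C) If $1.85\le\lambda<2$, then $\beta_\lambda(r,k)\asymp g_\lambda(r)$ for all $r$.
\end{cor}

The upper bounds in the corollary come from three examples.

\begin{ex}[Triangles]\label{triangles}
The disjoint union of $\lceil k/2\rceil$ triangles has $\lambda_{n+1-k}=3/2$, and $\hb_G(r)=0$ for $\lceil k/2\rceil<r\le k$.
\end{ex}

\begin{ex}[Books]\label{books}
The book with $t\ge1$ pages is the unweighted bipartite graph in which two vertices are joined by $t$ internally disjoint paths of length three.
With $k-1$ pages, it has $\lambda_{n+1-k}=3/2$ and $\hb_G(k)\le2/(k+1)$.
If $k/2+1\le r\le k$, then a disjoint union of books has $\lambda_{n+1-k}=3/2$ and $\hb_G(r)\le2(k+1-r)/k$.
\end{ex}

\begin{ex}[Bipartite Gaussian graphs]\label{gauss}
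For $1<\lambda<2$ and every $k$, there is a weighted bipartite graph with $\lambda_{n+1-k}\ge\lambda$ and $\hb_G(r)\le C g_\lambda(r)$ for all $r\le k$, where $C$ depends only on $\lambda$.
\end{ex}

For instance, a bipartite graph with $k$ eigenvalues at least $3/2$ has $\lfloor0.99k\rfloor$ communities of strength $\Omega((k\log k)^{-1/3})$, but its best $k$ communities may include one of strength $O(1/k)$.
Theorem \ref{li} might suggest that the polynomial gap between the two parts of Theorem \ref{yy} is always an artifact of the proof.
At distance $1/2$ from the end of the spectrum, such a gap is real.

The function $g_\lambda$ is not new.
It describes the noise stability of small Gaussian half-spaces and is familiar from unique games \cite{KKMO,CMM}.
Example \ref{gauss} is the standard Gaussian construction, made bipartite in the spirit of the bipartite noisy hypercube of \cite{YY}.
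Steurer \cite{S} used many eigenvalues of constant size to find one small set that keeps some of its edges.
Books and their spectra appear in work of Jost, Mulas, and Zhang \cite{JMZ} on the spectral gap around $1$.
Our contribution concerns the exact number of communities: the threshold, the count $\lceil k/2\rceil$, the term $(k+1-r)/k$, and the disappearance of that term for $\lambda\ge1.85$.

Section \ref{proof} proves Theorem \ref{main}, and Section \ref{examples} verifies the examples.
Section \ref{last} compares the thresholds with the spectra reported in \cite{YY} and states the case that remains open.

\section{Proof of Theorem \ref{main}}\label{proof}

A weak community can be a single edge or a star, and these cannot be divided into smaller communities.
We handle such pieces with matching theory, which is the source of the number $3/2$.
We will show that each piece accounts for at most one eigenvalue.
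The other eigenvalues belong to a diffuse part of the graph, which we round geometrically.
As in \cite{Liu,YY}, that step uses the spectral embedding with antipodal points identified.
The theorems on matchings that we quote can be found in \cite{LP}.

\subsection{Definitions and set-up}

Let $\rho=\lambda-1$, $\alpha=(2-\lambda)/\lambda$, and $g=g_\lambda$.
The positive constants $C$ and $c'$ may change from line to line and depend only on $\lambda$, unless we say otherwise.
The constant $c$ in a statement is chosen last.
For every parameter in $[1,2]$, the function $g$ is decreasing, $1/x\le g(x)\le1$, and $g(2x)\ge g(x)/2$.
Comparing exponents gives
\begin{equation}\label{shift}
g_{\lambda-\epsilon}(m)\ge(k/m)^{\alpha}\,k^{-2\epsilon}\,g(k)\qquad(1\le m\le k,\ 0\le\epsilon<\rho).
\end{equation}
Let $\Psi(\tau)$ be the probability that a standard Gaussian exceeds $\tau$.
If $\Psi(\tau)=a\le1/16$, then $\tau^2\ge2$, and the usual tail estimates give $\tau^2\asymp\ln(1/a)$ and $e^{-\tau^2/2}\asymp a\tau$.
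Hence, with absolute constants,
\begin{equation}\label{tail}
\tau^{-2}e^{-\tau^2/(1+\sigma)}\asymp a\,g_{1+\sigma}(1/a)\qquad(0\le\sigma\le1).
\end{equation}

We will pass to subgraphs, so in this section $d(v)$ may be any positive \emph{vertex weight} with $d(v)\ge w(v,V)$.
Volumes are computed with these weights.
Define
$$M_{uv}=-\frac{w_{uv}}{\sqrt{d(u)d(v)}},\qquad \form(f)=-2\sum_{uv\in E}w_{uv}f(u)f(v).$$
Since $|\form(f)|\le\sum_vw(v,V)f(v)^2$, we have $\|M\|\le1$.
When the weights are the degrees, $M=L-I$.
Let $\iota_x(M)$ be the number of eigenvalues of $M$ that are at least $x$.
Thus $\iota_\rho(M)\ge k$ if and only if $\form(f)\ge\rho\sum_vd(v)f(v)^2$ on a $k$-dimensional space of functions.
If $e_1,\dots,e_m$ are orthonormal eigenvectors with eigenvalues at least $x>0$, then
\begin{equation}\label{leverage}
x^2\sum_ie_i(v)^2\le(M^2)_{vv}=\sum_uM_{uv}^2.
\end{equation}

Fix $0<\delta\le1$.
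A nonempty set $T$ is \emph{$\delta$-dense} if $w(T)\ge\delta\vol(T)$.
A maximum cut of such a set is a bipartite community of strength at least $\delta$, so it suffices to find dense sets.
Let $p_\delta(T)$ be the largest number of disjoint $\delta$-dense subsets of $T$.

An edge $uv$ is \emph{heavy} if $w_{uv}\ge\delta(d(u)+d(v))$, so that its ends form a $\delta$-dense set.
Otherwise it is \emph{light}.
Let $H$ be the spanning subgraph of heavy edges, and let
$$\ell(v,T)=\sum_{u\in T:\ uv\text{ light}}M_{uv}^2.$$

\subsection{Isolating the heavy edges and the stars}

The set in our first lemma is called a monopoly.
Monopolies in unweighted graphs are compared with matchings in \cite{KNSZ}.

\begin{lemma}\label{monopoly}
A loopless weighted graph with matching number $\nu$ has a set $K$ of at most $\nu$ vertices such that each vertex outside $K$ sends at least half of its edge weight to $K$.
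If the graph is bipartite, then ``at least half'' can be replaced by ``all.''
\end{lemma}
\begin{proof}
The Tutte--Berge formula gives a set $U$ with $\nu=|U|+\sum_T\lfloor|T|/2\rfloor$, where $T$ runs over the components left by deleting $U$.
Take a maximum cut of each $T$, and let $K$ consist of $U$ and the side of each cut with fewer vertices, breaking ties arbitrarily.
In a maximum cut, each vertex sends at least as much weight across as it sends to its own side.
This proves the first statement.
The second is K\H{o}nig's theorem that a bipartite graph has a vertex cover of size $\nu$.
\end{proof}

The threshold is already visible here.
Functions that vanish on $K$ satisfy $\form(f)\le\frac12\sum_vd(v)f(v)^2$, so at most $\nu$ eigenvalues of $L$ exceed $3/2$.
However, a maximum matching may use edges of arbitrarily small weight, so this says nothing yet about strength.

The next lemma builds stars out of light edges.
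Its proof is the rounding method of Shmoys and Tardos \cite{ST}.

\begin{lemma}\label{stars}
Let $X$ and $O$ be disjoint sets with $\ell(v,O)\ge17\delta$ for all $v\in X$.
There is a random family of disjoint sets $J_v\subseteq O$, $v\in X$, such that every $\{v\}\cup J_v$ is always $\delta$-dense and each vertex of $O$ is used with probability at most $1/8$.
\end{lemma}
\begin{proof}
For a light edge $uv$ with $u\in O$ and $v\in X$, define an amount $x_{uv}=w_{uv}/(8d(u))$ and a value $y_{uv}=\max\{0,w_{uv}-\delta d(u)\}$.
Then $y_{uv}\le\delta d(v)$, $\sum_vx_{uv}\le1/8$, and
$$\sum_ux_{uv}y_{uv}\ge\tfrac18\bigl(\ell(v,O)-\delta\bigr)d(v)\ge2\delta d(v).$$
For each $v$, list the vertices $u$ by decreasing $y_{uv}$ and pour the amounts $x_{uv}$, in that order, into consecutive slots of capacity $1$.
An amount may be split between two slots, and only the last slot may be incomplete.
This defines a fractional matching between $O$ and the full slots that covers every full slot.
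The bipartite matching polytope is integral, so it is the expectation of a random matching that covers every full slot.
Each $u$ is used with probability at most $1/8$.

The vertex matched to a slot of $v$ has value at least the contribution of the next slot to $\sum_ux_{uv}y_{uv}$.
The first slot contributes at most $\delta d(v)$.
So the vertices matched to the slots of $v$ have total value at least $\delta d(v)$.
Let $J_v$ consist of those with positive value.
Then $w(v,J_v)-\delta\vol(J_v)\ge\delta d(v)$.
\end{proof}

\begin{lemma}\label{kernel}
Suppose that $p_\delta(V)<r$.
There are a partition $V=Z\cup O$, a set $X\subseteq Z$, and a maximum matching $N$ of $H-X$ such that\\
(i) all edges inside $O$ are light, and $\ell(u,V)\le34\delta$ for $u\in O$;\\
(ii) $N$ lies inside $Z$, $\ell(v,O)\ge17\delta$ for $v\in X$, and $|X|+|N|<r$;\\
(iii) $\sum_{v\in Z-X}\ell(v,V)\le288\delta r$.
\end{lemma}
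\begin{proof}
Let $Y=\{v:\ell(v,V)>34\delta\}$.
Take a cut of $Y$ that maximizes the sum of $M_{uv}^2$ over the light edges crossing it, and let $Y_1$ be the larger side.
Each $v\in Y_1$ has $\ell(v,V-Y_1)\ge17\delta$.
Lemma \ref{stars} gives $|Y_1|<r$, and so $|Y|<2r$.
A maximal matching of $H$ has fewer than $r$ edges.
Add its vertices to $Y$ to obtain a set $Z_0$ that meets every heavy edge and has $|Z_0|<4r$.

Let $B$ be the bipartite graph of heavy edges between $Z_0$ and $V-Z_0$.
Let $Z_1$ be the set of vertices in $V-Z_0$ covered by a fixed maximum matching of $B$.
Put
$$Z=Z_0\cup Z_1,\qquad O=V-Z,\qquad X=\{v\in Z:\ell(v,O)>34\delta\}.$$
Then $|Z|\le8r$, $X\subseteq Y\subseteq Z_0$, and (i) holds.

Take a maximum matching of $H-X$, and let $I$ be the set of vertices of $Z_0$ that it matches outside $Z_0$.
The Mendelsohn--Dulmage theorem says that if two sets on opposite sides of a bipartite graph can each be covered by a matching, then one matching covers both.
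So some matching of $B$ covers $I\cup Z_1$.
It has at most $|Z_1|$ edges, and therefore it matches $I$ into $Z_1$.
Rematching $I$ in this way gives a maximum matching $N$ of $H-X$ inside $Z$.
The edges of $N$ and the stars from Lemma \ref{stars} are $|X|+|N|$ disjoint $\delta$-dense sets, which proves (ii).

A light edge satisfies $M_{uv}^2\le\delta w_{uv}(1/d(u)+1/d(v))$, so $\sum_{v\in Z}\ell(v,Z)\le2\delta|Z|$.
Also $\sum_{v\in Z-X}\ell(v,O)\le34\delta|Z|$.
Adding these gives (iii).
\end{proof}

\subsection{Finding dense sets among the light edges}

Let $\Delta(T)=\max_{v\in T}w(v,T)$.
A very dense set of light edges can be divided into many dense sets, unless one vertex carries much of its weight.

\begin{lemma}\label{split}
If $T$ is nonempty and all edges inside $T$ are light, then
$$w(T)\le2\delta\vol(T)+200\,p_{2\delta}(T)\bigl(\delta\vol(T)+\Delta(T)\bigr).$$
\end{lemma}
\begin{proof}
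If $p_{2\delta}(T)=0$, then $T$ is not $2\delta$-dense and we are done.
Otherwise let $s=2p_{2\delta}(T)$, and suppose that $w(T)>100s(\delta\vol(T)+\Delta(T))$.
Color the vertices of $T$ independently and uniformly with $s$ colors, and let $T_1$ be one color class.
Then $\EE[w(T_1)]=w(T)/s^2$.
Because the edges are light, $\sum_{uv\subseteq T}w_{uv}^2\le\delta\vol(T)\Delta(T)$.
Only edges that share a vertex are correlated, so
$$\mathrm{Var}[w(T_1)]\le\frac1{s^2}\sum_{uv\subseteq T}w_{uv}^2+\frac1{s^3}\sum_{v\in T}w(v,T)^2
\le\frac{\delta\vol(T)\Delta(T)}{s^2}+\frac{2w(T)\Delta(T)}{s^3}\le\frac{w(T)^2}{40s^4}.$$
By the inequalities of Chebyshev and Markov, with probability at least $1-\frac1{10}-\frac14>\frac12$ we have both $w(T_1)\ge w(T)/(2s^2)$ and $\vol(T_1)\le4\vol(T)/s$.
In that event $T_1$ is $2\delta$-dense.
So some coloring has more than $s/2$ classes that are $2\delta$-dense, contrary to the choice of $s$.
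\end{proof}

We now round an embedding with random Gaussian caps, a method used in \cite{CMM,LM}.

\begin{lemma}\label{round}
Let $\Lambda\ge1$ and $1/\Lambda\le\sigma\le1$.
Suppose that all edges inside $O$ are light and that $F:O\to\RR^m$ satisfies\\
(i) $\sum_vd(v)F(v)F(v)^T\preceq\Lambda I$, and $d(v)\|F(v)\|^2\le\Lambda\delta$ for every $v$;\\
(ii) $\sum_{uv\subseteq O}w_{uv}(\|F(u)\|^2+\|F(v)\|^2)\le m$;\\
(iii) $\sum_{uv\subseteq O}2w_{uv}|F(u)^TF(v)|\ge\sigma m$.\\
Then $m\,g_{1+\sigma}(m)\le C\delta\,(m+p_{2\delta}(O))$, where $C$ depends only on $\Lambda$.
\end{lemma}
\begin{proof}
In this proof constants depend only on $\Lambda$.
Discard the vertices with $F(v)=0$, which preserves the hypotheses.
Let $F'(v)=F(v)/\|F(v)\|$, and let $\mass(T)=\sum_{v\in T}d(v)\|F(v)\|^2$ be the \emph{mass} of $T$.
By (i), $\mass(O)\le\Lambda m$.
We regard $\RR^m$ as a subspace of $\RR^{m+1}$.

Let $\Psi(\tau)=1/(16m)$.
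Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_m\in\RR^{m+1}$ and an independent uniform $\theta\in[0,1]$.
Let $B_i=\{v:|\xi_i^TF'(v)|\ge\tau\}$ and $q=(4\Lambda)^2$.
Call $B_i$ \emph{small} if $\mass(B_i)\le C_0$, for a constant $C_0$ chosen below.
For each small $B_i$, divide $B_i-\bigcup_{j<i}B_j$ into \emph{parts} according to the value of $\lfloor\theta+\log_q\|F(v)\|\rfloor$.
The parts are disjoint.

For an edge $uv$ inside $O$, define
$$a_{uv}=w_{uv}(\|F(u)\|^2+\|F(v)\|^2),\quad s_{uv}=\frac{2|F(u)^TF(v)|}{\|F(u)\|^2+\|F(v)\|^2},\quad z_{uv}=\tau^2(s_{uv}-\sigma)+\sigma.$$
By (ii) and (iii),
\begin{equation}\label{zsum}
\sum_{uv}a_{uv}z_{uv}\ge\tau^2\sigma m-(\tau^2-1)\sigma m=\sigma m.
\end{equation}
We claim that
\begin{equation}\label{together}
\PP[u\text{ and }v\text{ lie in a common part}]\ge c'g_{1+\sigma}(m)\,z_{uv}.
\end{equation}

We may assume that $z_{uv}>0$.
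Then $s:=s_{uv}\ge\sigma/2$, so $\|F(u)\|$ and $\|F(v)\|$ differ by a factor of at most $4\Lambda$.
Hence $u$ and $v$ receive the same value of the floor function with probability at least $1/2$.

Let $t=|F'(u)^TF'(v)|\ge s$.
Choose orthonormal vectors $\omega_1,\omega_2$ so that, up to sign, $F'(u)$ and $F'(v)$ are $\sqrt{(1+t)/2}\,\omega_1\pm\sqrt{(1-t)/2}\,\omega_2$.
Let $\mathcal E_i$ be the event that
$$\tau+1/\tau\le\sqrt{(1+t)/2}\ \xi_i^T\omega_1\le\tau+2/\tau\qquad\text{and}\qquad|\xi_i^T\omega_2|\le1/\tau.$$
This event implies $u,v\in B_i$.
Both intervals have length at least $1/\tau$, and $(\tau+2/\tau)^2\le\tau^2+6$, so $\PP[\mathcal E_i]\ge c'\tau^{-2}e^{-\tau^2/(1+s)}$.

Next we bound the mass of $B_i$ given $\mathcal E_i$.
On this event, the projection of $\xi_i$ onto the plane spanned by $\omega_1,\omega_2$ has length at most $4\tau$.
The rest of $\xi_i$ is independent of $\mathcal E_i$.
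So if the projection of $F'(y)$ onto the plane has length $h_y$, then
$$\PP[y\in B_i\mid\mathcal E_i]\le2\Psi\bigl(\tau(1-4h_y)\bigr)\le C(1/m+h_y^2).$$
The last step uses $\Psi(\tau-4/\tau)\le C\Psi(\tau)$ when $h_y\le\tau^{-2}$, uses $\Psi(\tau/2)\le C\tau^{-4}$ when $\tau^{-2}<h_y\le1/8$, and is trivial when $h_y>1/8$.
By (i), $\sum_y\mass(y)h_y^2\le2\Lambda$.
Thus $\EE[\mass(B_i)\mid\mathcal E_i]$ is at most a constant, which we take to be $C_0/2$.
Given $\mathcal E_i$, the set $B_i$ is then small with probability at least $1/2$.

Independently of $\xi_i$, the vertices $u$ and $v$ avoid all earlier sets $B_j$ with probability at least $3/4$.
The resulting events are disjoint for different $i$.
So the probability in (\ref{together}) is at least $c'm\tau^{-2}e^{-\tau^2/(1+s)}$.
With $b=(1+s)(1+\sigma)\in[1,4]$, we have
$$\frac{e^{-\tau^2/(1+s)}}{e^{-\tau^2/(1+\sigma)}}=e^{\tau^2(s-\sigma)/b}\ge\frac{b+\tau^2(s-\sigma)}{b}\ge\frac{z_{uv}}4.$$
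Now (\ref{tail}) proves the claim.

By (\ref{zsum}) and (\ref{together}), in some outcome the sum of $a_{uv}$ over the edges inside parts is at least $c'm\,g_{1+\sigma}(m)$.
Let $T$ be a part, and let $x=\min_{v\in T}\|F(v)\|$.
Then $x^2\vol(T)\le\mass(T)\le C_0$, and $x^2\Delta(T)\le\Lambda\delta$ by (i).
Lemma \ref{split} gives
$$\sum_{uv\subseteq T}a_{uv}\le2q^2x^2w(T)\le C\delta\bigl(\mass(T)+p_{2\delta}(T)\bigr).$$
Summing over the parts finishes the proof.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{work}
There is a $c>0$, depending only on $\lambda$, with the following property.
Suppose that $\iota_\rho(M)\ge k\ge r\ge1$ and $0<\delta\le c\min\{g(k),(k+1-r)/k\}$.
If $\rho>1/2$ or $H$ is bipartite, then $p_\delta(V)\ge r$.
\end{theorem}
\begin{proof}
Suppose that $p_\delta(V)<r$, and take $Z,O,X,N$ from Lemma \ref{kernel}.
Let
$$m=k-|X|-|N|\ge k+1-r.$$
We will find $m$ dense sets that avoid both $N$ and a family of stars centered on $X$.

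First we remove the heavy edges without reducing $\rho$.
Let $\kappa=1/2$ if $\rho>1/2$ and $\kappa=0$ otherwise, and let $\gamma=1-\kappa/\rho>0$.
Apply Lemma \ref{monopoly} to $H-X$ to obtain a set $K$ with $|K|\le|N|$, and let $V'=V-X-K$.
If $d_H(v)$ is the total weight of the heavy edges at $v$, then each $v\in V'$ sends heavy weight at most $\kappa d_H(v)$ into $V'$.
Let $G'$ be the graph of light edges inside $V'$, with vertex weights
$$d'(v)=d(v)-(\kappa/\rho)\,d_H(v).$$
Then $d'(v)\ge\gamma d(v)$, and $d'(v)$ is at least the weight of the light edges at $v$.
Let $M'$ and $\form'$ be the matrix and the form of $G'$.
The words light and dense will still refer to the weights $d$.

Requiring $f$ to vanish on $X\cup K$ leaves a space of dimension at least $m$ on which $\form(f)\ge\rho\sum_vd(v)f(v)^2$.
On this space,
$$\form'(f)\ge\form(f)-\kappa\sum_vd_H(v)f(v)^2\ge\rho\sum_vd'(v)f(v)^2.$$
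So $M'$ has orthonormal eigenvectors $e_1,\dots,e_m$ with eigenvalues $\mu_i\in[\rho,1]$.
Let $F(v)=d'(v)^{-1/2}(e_1(v),\dots,e_m(v))$.
Then $\sum_vd'(v)F(v)F(v)^T=I$, and (\ref{leverage}) gives
\begin{equation}\label{smallmass}
d'(v)\|F(v)\|^2\le\ell(v,V)/(\gamma\rho)^2.
\end{equation}
Thus the restriction of $F$ to $O\cap V'$ satisfies (i) and (ii) of Lemma \ref{round}, with $\Lambda$ depending only on $\lambda$.

For (iii), write $e_i=o_i+z_i$, where $o_i$ is supported on $O$ and $z_i$ on $Z$.
Then
$$o_i^TM'o_i=\mu_i-2\mu_i\|z_i\|^2+z_i^TM'z_i\ge\rho-3\|z_i\|^2.$$
By (\ref{smallmass}) and Lemma \ref{kernel}(iii), $3\sum_i\|z_i\|^2\le C_1\delta k$, where $C_1=864/(\gamma\rho)^2$.
Summing over $i$ shows that (iii) holds with $\sigma=\rho-\epsilon$, where
$$\epsilon=C_1\delta k/m\le C_1c\min\{1,(k/m)k^{-\alpha}\}.$$
Assume that $C_1c\le\min\{\rho/2,\alpha^2/4\}$.
If $k/m\ge k^{\alpha/2}$, then $(k/m)^\alpha k^{-2\epsilon}\ge1$.
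Otherwise $\epsilon\le k^{-\alpha/2}$, and so $k^{-2\epsilon}\ge e^{-4/\alpha}$.
In both cases (\ref{shift}) gives $g_{\lambda-\epsilon}(m)\ge e^{-4/\alpha}g(k)$.
Since $\delta\le c\,g(k)$, Lemma \ref{round} yields $m\le Cc\,(m+p_{2\delta}(O))$.
If $c$ is small enough, then $p_{2\delta}(O)\ge2m$.

Fix $2m$ disjoint $2\delta$-dense subsets of $O$.
Choose random stars centered on $X$ by Lemma \ref{stars}, and delete their leaves from these sets.
Each edge inside $O$ is lost with probability at most $1/4$.
By Markov's inequality, each set keeps at least half of its edge weight with probability at least $1/2$, and in that case it remains $\delta$-dense.
So in some outcome $m$ of the sets remain $\delta$-dense.
With the stars and the edges of $N$, they make $k\ge r$ disjoint $\delta$-dense sets, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{main}.A}

If $k\le2r$, apply Theorem \ref{work} and use $g(k)\ge g(r)/2$.
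If $k>2r$, apply it with $2r$ in place of $k$ and use $\min\{g(2r),1/2\}\ge g(r)/2$.
The bound for $r=k$ follows from $g(k)\ge1/k$. \qed

\subsection{Proof of Theorem \ref{main}.B}

We may assume that $k=2r-1$.
Let $\delta=c\,g(k)/2\ge c\,g(r)/4$, with $c$ from Theorem \ref{work}.
Take a maximal matching of $H$, and suppose that it has $j$ edges.
If $j\ge r$, we are done.
Otherwise delete its $2j$ vertices and keep the other vertex weights unchanged.
The remaining graph has no heavy edges.
By interlacing, its matrix has at least $k'=2r'-1$ eigenvalues that are at least $\rho$, where $r'=r-j$.
Since $(k'+1-r')/k'>1/2$, Theorem \ref{work} supplies the missing $r'$ dense sets. \qed

\subsection{Proof of Theorem \ref{main}.C}

We first treat graphs in which all rows of $M$ are short.
In such a graph, the heavy edges and stars account for noticeably fewer eigenvalues than their number.
We write $\|\cdot\|_\fro$ for the Frobenius norm.

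\begin{lemma}\label{short}
Suppose that $\rho\ge0.85$, $\iota_\rho(M)\ge k\ge1$, and $\sum_uM_{uv}^2\le0.3$ for every $v$.
Then $p_\delta(V)\ge k$ for $\delta=c\,g(k)$, where $c>0$ depends only on $\lambda$.
\end{lemma}
\begin{proof}
Suppose not, and apply Lemma \ref{kernel} with $r=k$.
Let $W\subseteq Z$ consist of $X$ and the vertices of $N$.
Then $|W|\le2k$, and $W$ meets every heavy edge.
Write $M=P+Q+R$, where $P$ holds the entries whose row or column is in $W$, and $Q$ holds the entries in $O\times O$.
The entries of $R$ come from light edges with an end in $Z-X$, so $\|R\|_\fro^2\le576\delta k$.

\medskip\noindent\emph{Step 1: $\iota_{0.84}(P)\le0.98k$.}
Let $x=0.84$.
Let $P_1$ be the $W\times W$ block of $P$, and let $P_2$ be the $(V-W)\times W$ block.
Taking the Schur complement of the block $-xI$ in $P-xI$ shows that $\iota_x(P)=\iota_{x^2}(xP_1+P_2^TP_2)$.
Now
$$xP_1+P_2^TP_2\preceq(P_1+\tfrac x4I)^2+P_2^TP_2.$$
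The right side is positive semidefinite.
Its trace is at most $|W|(0.3+x^2/16)$, because $P_1$ has zero diagonal.
Hence $\iota_x(P)\le2k(0.3/x^2+1/16)\le0.98k$.

\medskip\noindent\emph{Step 2: $\|QP\|_\fro^2\le C\delta^{1/4}k$.}
Only the columns of $QP$ indexed by $W$ can be nonzero.
For $u,y\in O$ and $v\in W$, let
$$\pi_1(u,v)=\frac{w_{uv}}{d(u)},\qquad\pi_2(y,v)=\sum_{u\in O}\frac{w_{yu}}{d(y)}\,\pi_1(u,v).$$
For $j=1,2$ we have $\sum_v\pi_j(u,v)\le1$ and $\sum_ud(u)\pi_j(u,v)\le d(v)$.
In particular, $\pi_j(u,v)\le d(v)/d(u)$.
The squared length of column $v$ of $QP$ is
\begin{equation}\label{column}
\sum_{y\in O}\frac{d(y)}{d(v)}\pi_2(y,v)^2=\sum_{u,y\in O}\frac{w_{uy}}{d(v)}\,\pi_1(u,v)\,\pi_2(y,v).
\end{equation}
Let $\Gamma=\delta^{-1/4}$.
The terms with $d(y)>\Gamma d(v)$ contribute at most $1/\Gamma$, as the left side shows.
The terms with $d(u)>\Gamma d(v)$ contribute at most $1/\Gamma$, as the right side shows.
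Let $\Sigma_v$ be the sum of the other terms on the right side.

Form disjoint random sets $T_v\subseteq O$, $v\in W$, by letting each $u\in O$ independently join $T_v$ with probability $(\pi_1(u,v)+\pi_2(u,v))/2$.
A vertex may join no set.
Adjacent vertices $u,y$ are distinct, so both join $T_v$ with probability at least $\pi_1(u,v)\pi_2(y,v)/4$.
For a term of $\Sigma_v$, the expected volume of $T_v$ given this event is at most $(2\Gamma+1)d(v)$.
By Jensen's inequality, reading $0/0$ as $0$,
$$\EE\left[\frac{2w(T_v)}{\vol(T_v)}\right]\ge\frac{\Sigma_v}{4(2\Gamma+1)}.$$
On the other hand, for $u\in T\subseteq O$ the Cauchy--Schwarz inequality gives
$$w(u,T)\le\sqrt{\ell(u,V)\,d(u)\,\vol(T)}\le\sqrt{34\delta}\ \vol(T).$$
By Lemma \ref{split}, $w(T)/\vol(T)\le C\sqrt\delta\,(1+p_{2\delta}(T))$.
Since $|W|\le2k$ and $p_{2\delta}(O)<k$, every outcome has $\sum_vw(T_v)/\vol(T_v)\le C\sqrt\delta\,k$.
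Summing (\ref{column}) over $v$ now gives $\|QP\|_\fro^2\le4k/\Gamma+C\Gamma\sqrt\delta\,k$, as required.

\medskip\noindent\emph{Step 3: $Q$ has many large eigenvalues.}
Let $\Pi$ be the orthogonal projection onto the eigenvectors of $Q$ with eigenvalues above $0.005$.
Then $\|\Pi P\|_\fro\le200\|QP\|_\fro$.
So the matrix $M_0=Q+(I-\Pi)P(I-\Pi)$ satisfies
$$\|M-M_0\|_\fro^2\le\bigl(\|R\|_\fro+2\|\Pi P\|_\fro\bigr)^2\le C_2\delta^{1/4}k$$
for a constant $C_2$.
Let $\epsilon=10\sqrt{C_2}\,\delta^{1/8}$, so that $\iota_\epsilon(M-M_0)\le0.01k$.
For small $c$ we have $\epsilon\le0.005k^{-\alpha/8}$.
The matrix $M_0$ commutes with $\Pi$.
It equals $Q$ on the range of $\Pi$, and on the kernel of $\Pi$ its quadratic form is at most that of $P+0.005I$.
By Weyl's inequality and Step 1,
$$k\le\iota_{\rho-\epsilon}(M_0)+\iota_\epsilon(M-M_0)\le\iota_{\rho-\epsilon}(Q)+\iota_{0.84}(P)+0.01k\le\iota_{\rho-\epsilon}(Q)+0.99k.$$

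Let $m=\lceil k/100\rceil$.
Take orthonormal eigenvectors $e_1,\dots,e_m$ of $Q$ with eigenvalues at least $\rho-\epsilon$, and let $F(v)=d(v)^{-1/2}(e_1(v),\dots,e_m(v))$ for $v\in O$.
By (\ref{leverage}) and Lemma \ref{kernel}(i), Lemma \ref{round} applies with $\Lambda=50$ and $\sigma=\rho-\epsilon$.
As $p_{2\delta}(O)<k\le100m$, it gives $g_{\lambda-\epsilon}(m)\le C\delta=Cc\,g(k)$.
But (\ref{shift}) gives $g_{\lambda-\epsilon}(m)\ge k^{-2\epsilon}g(k)\ge e^{-1/\alpha}g(k)$.
This is a contradiction when $c$ is small.
\end{proof}

We now prove Theorem \ref{main}.C.
We may assume that $k=r$, and $d$ again denotes the degree in $G$.
We will delete stars, at a cost of one eigenvalue each, until the rows are short.

For $U\subseteq V$, give the induced subgraph $G[U]$ the vertex weights
$$d_U(v)=0.99\,w(v,U)+0.01\,d(v)\ge w(v,U).$$
Let $\form_U$ be its form, and let $\Phi_U(f)=\form_U(f)-\rho\sum_{v\in U}d_U(v)f(v)^2$.
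We start with $U=V$.
After $j$ deletions, we maintain that $\Phi_U\ge0$ on a space of dimension $k-j$.

For $v\in U$, let $J_v=\{u\in U:w_{uv}\ge0.29\,d_U(u)\}$.
If some $v$ has $w(v,J_v)\ge0.01\,d_U(v)$, delete $T=\{v\}\cup J_v$ and let $U'=U-T$.
The set $T$ is $10^{-5}$-dense in $G$, because
$$0.01\,\vol(T)\le\sum_{u\in T}d_U(u)\le(100+1/0.29)\,w(T).$$
Let $f(v)=0$, and let $\eta=0.99\rho$.
For edges from $u\in J_v$ to $y\in U'$, use $2|f(u)f(y)|\le f(u)^2/\eta+\eta f(y)^2$.
For edges inside $J_v$, use $2|f(u)f(y)|\le(f(u)^2+f(y)^2)/\eta$.
The terms $\eta f(y)^2$ are absorbed, since $\rho\,(d_U(y)-d_{U'}(y))=\eta\,w(y,T)$.
Each $u\in J_v$ has $w(u,U-\{v\})\le0.71\,d_U(u)$, and therefore
$$\Phi_U(f)\le\Phi_{U'}(f|_{U'})-\Bigl(\rho-\frac{0.71}{\eta}\Bigr)\sum_{u\in J_v}d_U(u)f(u)^2.$$
The coefficient in parentheses is positive, as $0.99\cdot0.85^2>0.71$.
Consider the functions in our space that vanish at $v$.
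The displayed inequality shows that their restrictions to $U'$ satisfy $\Phi_{U'}\ge0$, and that only the zero function restricts to zero.
So the dimension drops by at most one, and the invariant is maintained.

If we make $k$ deletions, we are done.
Otherwise the process stops after $j<k$ deletions, and then each $v\in U$ satisfies
$$\sum_{u\in U}\frac{w_{uv}^2}{d_U(u)d_U(v)}\le\frac{0.29\,w(v,U)+w(v,J_v)}{d_U(v)}\le0.3.$$
Lemma \ref{short} gives $k-j$ disjoint subsets of $U$ that are $c\,g(k-j)$-dense for the weights $d_U$.
They are $0.01c\,g(k)$-dense in $G$.
With the $j$ deleted sets, they give the required $k$ communities. \qed

\section{Triangles, Books, and Gaussian Graphs}\label{examples}

We now verify Examples \ref{triangles}, \ref{books}, and \ref{gauss}.
Vertex weights are degrees throughout.

\subsection{Background}

Call the two end vertices of a book its \emph{poles}, and let $x_iy_i$ be the middle edge of page $i$, where the $x_i$ are adjacent to the same pole.
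For the second statement of Example \ref{books}, let $m=k+1-r\le k/2$.
Take $m$ disjoint books with $t_1,\dots,t_m$ pages, where $\sum_i(t_i+1)=k$ and every $t_i+1\ge\lfloor k/m\rfloor$.

For Example \ref{gauss}, choose $\sigma$ with $\rho<\sigma\le(1+\rho)/2$ and $\sigma-\rho\le1/(1+\ln k)$.
Let $\xi,\xi'$ be standard Gaussian vectors in $\RR^k$ whose coordinate pairs $(\xi_i,\xi_i')$ are independent and jointly Gaussian with correlation $\sigma$.
Divide $\RR$ into finitely many intervals of positive length, and let $\psi$ send each point to the Gaussian mean of its interval.
Then $\EE[\psi(\xi_1)]=0$.
We can make $\psi(\xi_1)$ arbitrarily close to $\xi_1$ in $L^2$, so we may assume that
\begin{equation}\label{fine}
\EE[\psi(\xi_1)\psi(\xi_1')]\ge\rho\,\EE[\psi(\xi_1)^2]>0.
\end{equation}
The intervals divide $\RR^k$ into boxes.
The graph has two vertices $B^+,B^-$ for each box $B$, and the edge $B_1^+B_2^-$ has weight $\PP[\xi\in B_1,\xi'\in B_2]$.
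The degree of $B^\pm$ is $\PP[\xi\in B]$, and the total volume is $2$.

We will use Borell's theorem \cite{B}: if $\Omega\subseteq\RR^k$ is measurable and $\PP[\xi\in\Omega]=\Psi(\tau)$, then $\PP[\xi,\xi'\in\Omega]\le\PP[\xi_1\ge\tau,\ \xi_1'\ge\tau]$.

\subsection{Eigenvalues}

A triangle has eigenvalues $0,3/2,3/2$.

In a book with $t$ pages, consider the functions that vanish at the poles and have $f(x_i)=c_i$ and $f(y_i)=\pm c_i$, with a common sign and $\sum_ic_i=0$.
They are eigenfunctions of $I-D^{-1}A$, and they give the eigenvalues $1/2$ and $3/2$, each $t-1$ times.
The functions that are the same on all pages give the eigenvalues of a path on four vertices, which are $0,1/2,3/2,2$.
So exactly $t+1$ eigenvalues are at least $3/2$.
Our union of books therefore has exactly $k$ such eigenvalues.

In the Gaussian graph, let $f(B^\pm)$ be $\pm$ the value of $\sum_ic_i\psi(x_i)$ for $x\in B$.
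By independence and (\ref{fine}),
$$\form(f)=2\|c\|^2\,\EE[\psi(\xi_1)\psi(\xi_1')]\ge2\rho\|c\|^2\,\EE[\psi(\xi_1)^2]=\rho\sum_vd(v)f(v)^2.$$
These functions form a space of dimension $k$, so $\lambda_{n+1-k}\ge\lambda$.

\subsection{Conductance}

A community of positive strength contains an edge.
The graph of Example \ref{triangles} has matching number $\lceil k/2\rceil$, which completes that example.

A book with $t$ pages has $2t+2$ vertices.
If it holds $t+1$ disjoint communities of positive strength, then they are the edges of a perfect matching.
An edge at a pole has strength $2/(t+2)$.
This proves the first statement of Example \ref{books}.
In a disconnected graph, any community can be restricted to some component without reducing its strength.
Do this to each of $r$ disjoint communities in the union of books.
Since $\sum_it_i=r-1$, some book receives at least $t_i+1$ of them.
One of these has strength at most $2/(t_i+2)\le2m/k$, which proves the second statement.

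For Example \ref{gauss} we may assume that $32\le r\le k$, since strengths are at most $1$.
Among $r$ disjoint communities, one has vertex set $T$ with $\vol(T)\le2/r$.
Let $\Omega$ be the union of the boxes that have a copy in $T$, and write $\PP[\xi\in\Omega]=a=\Psi(\tau)$.
Then $a\le\vol(T)\le1/16$.
The logarithm of the density of $(\xi_1,\xi_1')$ is concave, so it lies below its tangent plane at $(\tau,\tau)$.
Thus the density at $(\tau+x,\tau+y)$ is at most
$$\frac1{2\pi\sqrt{1-\sigma^2}}\exp\left(-\frac{\tau^2+\tau x+\tau y}{1+\sigma}\right).$$
Integrate over $x,y\ge0$, and apply Borell's theorem and (\ref{tail}) to get
$$w(T)\le\PP[\xi,\xi'\in\Omega]\le C\tau^{-2}e^{-\tau^2/(1+\sigma)}\le Ca\,g_{1+\sigma}(1/a).$$
The strength of the community is at most
$$\frac{2w(T)}{\vol(T)}\le Cg_{1+\sigma}(r/2)\le Cr^{2(\sigma-\rho)}g_\lambda(r)\le Cg_\lambda(r).$$
This completes Example \ref{gauss}.

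Corollary \ref{summary} follows from the examples and Theorem \ref{main}, with two observations.
If $r<k/2+1$, then $(k+1-r)/k>1/2$, so the minimum in Theorem \ref{main}.A has order $g_\lambda(r)$ and books are not needed.
If $r\ge k/2+1$ and $k+1-r\ge k\,g_\lambda(k)$, then $(k+1-r)/k\ge g_\lambda(r)/2$.

\section{Reported Spectra and the Remaining Case}\label{last}

All three ranges in Corollary \ref{summary} occur in the tables of \cite{YY}.
The six eigenvalues used for the yeast network lie between $1.35$ and $1.42$.
The six used for the political blogs lie between $1.58$ and $1.77$.
The twenty used for the autonomous systems exceed $1.91$.
We have not optimized our constants, and we claim no numerical guarantee for these networks.

One case is not settled.
If $3/2<\lambda<1.85$ and $k+1-r<k\,g_\lambda(k)$, we know only that $\beta_\lambda(r,k)$ lies between constant multiples of $(k+1-r)/k$ and $g_\lambda(k)$.
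The number $1.85$ comes from balancing the star deletion against Step 1 of Lemma \ref{short}, and we have no example that suggests it is a second threshold.
We do not know whether $\beta_\lambda(k,k)\asymp g_\lambda(k)$ for every $3/2<\lambda<2$.

\begin{thebibliography}{99}

\bibitem{BJ} F. Bauer and J. Jost, ``Bipartite and neighborhood graphs and the spectrum of the normalized graph Laplace operator.'' \textit{Communications in Analysis and Geometry} \textbf{21} (2013), 787--845.

\bibitem{B} C. Borell, ``Geometric bounds on the Ornstein--Uhlenbeck velocity process.'' \textit{Z. Wahrscheinlichkeitstheorie verw. Gebiete} \textbf{70} (1985), 1--13.

\bibitem{CMM} M. Charikar, K. Makarychev, and Y. Makarychev, ``Near-optimal algorithms for unique games.'' \textit{Proceedings of the 38th ACM STOC} (2006).

\bibitem{JMZ} J. Jost, R. Mulas, and D. Zhang, ``Petals and books: the largest Laplacian spectral gap from 1.'' \textit{Journal of Graph Theory} \textbf{104} (2023).

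\bibitem{KNSZ} K. Khoshkhah, M. Nemati, H. Soltani, and M. Zaker, ``A study of monopolies in graphs.'' \textit{Graphs and Combinatorics} \textbf{29} (2013).

\bibitem{KKMO} S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, ``Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?'' \textit{SIAM J. Computing} \textbf{37} (2007), 319--357.

\bibitem{LOT} J. Lee, S. Oveis Gharan, and L. Trevisan, ``Multiway spectral partitioning and higher-order Cheeger inequalities.'' \textit{Journal of the ACM} \textbf{61} (2014), Article 37.

\bibitem{Li} Y. Li, ``A sharp higher-order Cheeger inequality.'' \textit{arXiv} 2609.35369 (2026).

\bibitem{Liu} S. Liu, ``Multi-way dual Cheeger constants and spectral bounds of graphs.'' \textit{Advances in Mathematics} \textbf{268} (2015), 306--338.

\bibitem{LM} A. Louis and K. Makarychev, ``Approximation algorithm for sparsest $k$-partitioning.'' \textit{arXiv} 1306.4384 (2013).

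\bibitem{LRTV} A. Louis, P. Raghavendra, P. Tetali, and S. Vempala, ``Many sparse cuts via higher eigenvalues.'' \textit{Proceedings of the 44th ACM STOC} (2012), 1131--1140.

\bibitem{LP} L. Lov\'asz and M. Plummer, \textit{Matching Theory}, North-Holland (1986).

\bibitem{ST} D. Shmoys and \'E. Tardos, ``An approximation algorithm for the generalized assignment problem.'' \textit{Mathematical Programming} \textbf{62} (1993), 461--474.

\bibitem{S} D. Steurer, ``Subexponential algorithms for $d$-to-1 two-prover games and for certifying almost perfect expansion.'' Manuscript (2010).

\bibitem{T} L. Trevisan, ``Max cut and the smallest eigenvalue.'' \textit{SIAM J. Computing} \textbf{41} (2012), 1769--1786.

\bibitem{YY} K. Yancey and M. Yancey, ``Bipartite communities.'' \textit{arXiv} 1412.5666 (2014).

\end{thebibliography}
\end{document}
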